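# WHICH ERROR-DRIVEN LEARNERS HAVE A ROBUST FINAL RANKING? A CHARACTERIZATION OF CONSTRAINT DEMOTION AND ITS IMPLICATIONS FOR THE ACQUISITION OF PHONOTACTICS

Claude

*Autonomous unpublished manuscript*

Abstract — The final ranking of Tesar and Smolensky's (1998) demotion-only algorithm is *robust*: it depends on the set of training data, but not on their order or frequency. The usual algorithms with constraint promotion lack this property. This paper asks which deterministic error-driven learners have it, allowing them unlimited memory and computation. If a learner entertains one ranking vector, is robust on all consistent data, and ties constraints that the data do not distinguish, then it always ends with Tesar and Smolensky's hierarchy. Without the assumption on ties, a robust one-vector learner that can rank any subset of $k$ faithfulness constraints above a markedness constraint makes at least $2^k-1$ errors in the worst case. A second vector removes this obstacle: a robust learner with polynomially many errors finds the least set of faithfulness constraints the data require, whenever a least set exists. Yet no robust learner with polynomially many vectors and errors obeys Prince and Tesar's (2004) principle *Avoid the Inactive* on all phonotactic data.

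## 1. Introduction

This Section introduces the question, summarizes the answers, and relates them to earlier work.

1.1. **Robust final rankings.** An *error-driven ranking algorithm* (EDRA) for Optimality Theory revises its ranking only when that ranking fails on the current datum. Magri (2014a) calls a property of an EDRA *robust* if it is independent of how the data are sampled. The model case is due to Tesar and Smolensky (1998; henceforth TS): under constraint demotion alone, the entire final ranking is robust.

Magri points out that demotion alone is inadequate for learning phonotactics, because it never re-ranks the faithfulness constraints. In particular, it fails on three case studies of Prince and Tesar (2004; henceforth PT). He shows that suitable promotion solves two of them for every training sequence, and the third under conditions on the sampling. TS's general guarantee is lost in the process.

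Is this loss a defect of the promotion rules tried so far, or would any alternative to demotion incur it? I address the question for all deterministic error-driven learners. They may store their past errors, compute for as long as they like, and move any constraint anywhere.

1.2. **A characterization of constraint demotion.** Call a learner *impartial* if two constraints that behave identically in all the data end up tied. Theorem 1 shows that a learner that is robust and impartial on all consistent data must end with TS's hierarchy. This is a converse to TS's result, and neither hypothesis mentions demotion. If the learner is only trained on phonotactic data and may distinguish markedness from faithfulness, its only freedom is where to insert the faithfulness constraints, as a single tied block.

Independence of presentation is close to the *set-drivenness* of Wexler and Culicover (1980). For error-driven learners, it yields the *locality* axiom of Gärtner et al.'s (2008) violator spaces. Combining such an axiom with symmetry is an idea that goes back to Nash (1950). I know of no earlier characterization of TS's hierarchy along these lines.

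1.3. **Implications for the acquisition of phonotactics.** A learner could avoid Theorem 1 by breaking ties in some innate way. It could also check the data against several ranking vectors at once. Section 4 examines both options, for $k$ faithfulness constraints.

(1)
a. With one vector, a robust learner can be forced to enumerate every set of faithfulness constraints that it is able to learn to rank above a given markedness constraint, on data that concern that constraint alone (Theorem 2).
b. With two vectors, a robust learner that stores no data and makes polynomially many errors finds the least set of faithfulness constraints that must outrank markedness, whenever there is one. It ends with the desired ranking on all three of PT's case studies, in every order of presentation (Theorem 3 and Corollary 2).
c. A robust learner that never leaves an inactive faithfulness constraint above that markedness constraint needs $2^{\Omega(k^{1/5})}$ vectors or $2^{\Omega(k^{1/5})}$ errors (Theorem 4).

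Earlier guarantees on the behavior of faithfulness constraints concern particular re-ranking rules (Magri 2013, 2014a,b). Magri's (2010) intractability result concerns the time needed to find a most restrictive grammar. The bounds (1a) and (1c) instead count errors, hold for all re-ranking rules, and need no complexity-theoretic assumption. They are worst-case bounds over abstract data sets, which may be exponentially large.

## 2. Error-driven learners

Subsections 2.1 and 2.2 recall the standard notions. Subsection 2.3 defines the class of learners studied here.

2.1. **Data and ranking vectors.** Fix $n$ constraints. A datum is an *elementary ranking condition* (ERC; Prince 2002), written $\langle W\mid L\rangle$. Here $W$ and $L$ are disjoint sets of constraints, the *winner-preferrers* and the *loser-preferrers*, and $L\neq\emptyset$. A *ranking vector* $\boldsymbol\theta$ assigns a real number $\theta_C$ to each constraint $C$. It *satisfies* the ERC if (2) holds, with $\max\emptyset=-\infty$.

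(2) $\displaystyle\max_{C\in W}\theta_C>\max_{C\in L}\theta_C$

A set $\mathbf A$ of ERCs is *consistent* if some vector satisfies all its members. Condition (2) depends only on the *hierarchy* of $\boldsymbol\theta$, namely the order with ties that it induces on the constraints. A *refinement* of $\boldsymbol\theta$ is a linear order, or *ranking*, obtained by breaking the ties. A refinement satisfies every ERC that $\boldsymbol\theta$ does.

In phonotactic learning, the constraints are divided into a set $\mathcal F$ of $k\geq1$ faithfulness constraints and a set $\mathcal M$ of $m\geq 1$ markedness constraints. A consistent ERC set is *phonotactic* if no faithfulness constraint is a loser-preferrer in it.

2.2. **Constraint demotion.** When (2) fails, the *demotion-only* algorithm subtracts 1 from each loser-preferrer whose value is at least $\max_{C\in W}\theta_C$. Lemma 1 is TS's result, in the numerical form used by Magri (2014a). Appendix A recalls the proof.

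LEMMA 1. *Let $\mathbf A$ be consistent. Among the vectors that satisfy $\mathbf A$ and are obtained from $\boldsymbol\theta^{\rm init}$ by subtracting non-negative integers, there is a component-wise largest one, $\overline{\boldsymbol\theta}(\mathbf A,\boldsymbol\theta^{\rm init})$. The demotion-only algorithm started at $\boldsymbol\theta^{\rm init}$ and trained on $\mathbf A$ never goes below this vector and ends at it. If $\boldsymbol\theta^{\rm init}=\mathbf 0$, all its components exceed $-n$.* ■

I abbreviate $\overline{\boldsymbol\theta}(\mathbf A,\mathbf 0)$ to $\overline{\boldsymbol\theta}(\mathbf A)$.

2.3. **General learners.**

2.3.1. *States and errors.* A *learner of width $d$* has an arbitrary set of states, an initial state, and a deterministic rule that maps a state and an ERC to the next state. Each state displays $d$ ranking vectors. The first is the *grammar* and the others are *probes*. An ERC causes an *error* if some displayed vector fails to satisfy it. The learner is error-driven in the sense of (3).

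(3) An ERC that causes no error leaves the state unchanged.

The width is 1 unless stated otherwise.

2.3.2. *Runs.* A *run on $\mathbf A$* is a finite sequence of ERCs from $\mathbf A$, fed to the learner from its initial state. It is *complete* if all the vectors displayed at its end satisfy $\mathbf A$. By (3), further data from $\mathbf A$ then change nothing. It thus makes no difference whether every ERC is required to be presented.

A learner is considered on a *domain*, such as all consistent sets or all phonotactic sets. I always assume that it *converges*: no infinite sequence drawn from a set in the domain causes infinitely many errors. Every run therefore extends to a complete one.

2.3.3. *Robustness.* A learner is *robust* if, for every $\mathbf A$ in its domain, all complete runs on $\mathbf A$ end with grammars that have the same hierarchy. This hierarchy is denoted by $h(\mathbf A)$. For width 1, robustness has the following consequence.

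LEMMA 2. *Consider a robust learner of width 1 whose domain is closed under consistent unions. If $h(\mathbf A)$ satisfies $\mathbf B$ and $h(\mathbf B)$ satisfies $\mathbf A$, then $h(\mathbf A)=h(\mathbf B)$.* ■

All the domains considered below are closed under consistent unions.

## 3. A characterization of constraint demotion

3.1. **Impartiality.** Two constraints are *twins* in $\mathbf A$ if, in each ERC of $\mathbf A$, both prefer the winner, both prefer the loser, or both are even. A learner is *impartial* if every complete run on $\mathbf A$ ends with twins tied. On the phonotactic domain, I only require this of twins of the same type, faithfulness or markedness. The usual EDRAs meet this condition, since twins that start with the same value always receive the same update.

3.2. **An example.** Train a learner on the ERC (4a) alone. An EDRA that starts from the null vector and performs some promotion ends with $C_1$ above $C_2$, and $C_2$ above $C_3$.

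(4) a. $\langle C_1\mid C_3\rangle$  b. $\langle C_1,C_2\mid C_3\rangle$

Trained on (4b) alone, any impartial learner ends with $C_1$ and $C_2$ tied above $C_3$. Each of these two outcomes satisfies both ERCs. When the learner is trained on both, the outcome can thus depend on which one comes first. Memory is of no help, because the other ERC causes no error and is never noticed.

3.3. **The general case.** ERC (4b) is obtained from (4a) by merging the entries of two constraints. The same operation applies to any ERC set. It shows that a robust impartial learner cannot leave one constraint below another if raising the former to a tie with the latter would preserve consistency. This forces every constraint to be ranked as high as possible. The details are in Appendix B.

THEOREM 1. *Consider learners of width 1.*

*(a) A learner is robust and impartial on all consistent ERC sets if and only if every complete run on every such set $\mathbf A$ ends with the hierarchy of $\overline{\boldsymbol\theta}(\mathbf A)$.*

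*(b) Suppose a learner is robust and impartial on all phonotactic sets. For each such set $\mathbf A$, all faithfulness constraints are tied in $h(\mathbf A)$. Moreover, $h(\mathbf A)$ is the final hierarchy of the demotion-only algorithm started with faithfulness at $0$ and markedness at some common value $t$, which may depend on $\mathbf A$.* ■

Both hypotheses are needed. The calibrated EDRAs of Magri (2012) are convergent and impartial, but not robust. Demotion from an initial vector without ties is robust, but not impartial.

It also matters that ERCs can have several winner-preferrers, which is an instance of Dresher's (1999) credit problem. If every ERC has just one, the rule that promotes it by 1 and demotes nothing is impartial. It is also robust, by the mirror image of the proof of Lemma 1.

## 4. Implications for the acquisition of phonotactics

Subsection 4.1 describes the test problems. Subsections 4.2, 4.3 and 4.4 consider learners with one, two and many vectors, without assuming impartiality.

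4.1. **Case studies and licensing sets.** PT's three case studies, as presented by Magri (2014a), are listed in (5).

(5)

| | Training set | Desired ranking |
|---|---|---|
| a. | $\langle M_1\mid M_2\rangle,\ \langle F_1,M_2\mid M_1\rangle$ | $F_1\gg M_1\gg M_2\gg F_2$ |
| b. | $\langle F_1\mid M_1\rangle,\ \langle F_2,M_1\mid M_2\rangle$ | $F_1\gg M_1\gg M_2\gg F_2$ |
| c. | $\langle F_1,F_3\mid M\rangle,\ \langle F_2\mid M\rangle,\ \langle F_1\mid M\rangle$ | $F_1,F_2\gg M\gg F_3$ |

Each desired ranking separates two faithfulness constraints. A learner covered by Theorem 1b therefore fails on all three.

The lower bounds below use only data of the shape (5c). Fix a markedness constraint $M$. A *licensing set* is a set of ERCs $\langle S\mid M\rangle$ with $\emptyset\neq S\subseteq\mathcal F$. I abbreviate such an ERC to $\langle S\rangle$. On these data, all that matters about a vector is the set $X$ in (6).

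(6) $X=\{F\in\mathcal F:\theta_F>\theta_M\}$

The vector satisfies $\langle S\rangle$ exactly when $X\cap S\neq\emptyset$. I will thus speak of sets being displayed and satisfying ERCs. Conversely, any set $X$ can be displayed by giving the value $1$ to its members, $-1$ to the rest of $\mathcal F$, and $0$ to $\mathcal M$. For a robust learner, $X(\mathbf A)$ is the set (6) of the final grammar.

A learner *avoids the inactive* if, after every complete run on a licensing set $\mathbf A$, each member of the grammar's set (6) is a winner-preferrer somewhere in $\mathbf A$. This is a weak form of the principle that PT illustrate with (5a). Without robustness, it is easy to meet. Start with $X=\emptyset$ and add all of $S$ to $X$ after an error on $\langle S\rangle$. This learner makes at most $k$ errors.

4.2. **One vector.** The *repertoire* $\mathcal O$ of a robust learner is the collection of its outcomes $X(\mathbf A)$ on all licensing sets. By Lemma 2, $X(\mathbf A)$ cannot properly contain another outcome that satisfies $\mathbf A$. Hence the ERC $\langle\mathcal F\setminus X(\mathbf A)\rangle$ eliminates exactly one of the outcomes still available. As in Angluin's (1988) adversary arguments, the learner can then be led through the outcomes one at a time. The proofs are in Appendix C.

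THEOREM 2. *Suppose a learner of width 1 is robust on licensing sets and has repertoire $\mathcal O$. Then some single run displays every member of $\mathcal O$, and thus contains at least $|\mathcal O|-1$ errors. Conversely, every collection $\mathcal O$ of subsets of $\mathcal F$ with $\mathcal F\in\mathcal O$ is the repertoire of such a learner that makes at most $|\mathcal O|-1$ errors.* ■

COROLLARY 1. *Consider a learner of width 1 that is robust on licensing sets.*

*(a) If every subset of $\mathcal F$ is in its repertoire, and in particular if it avoids the inactive, then some run contains at least $2^k-1$ errors.*

*(b) If no update lowers a faithfulness constraint or raises $M$, then its outcomes $X(\mathbf A)$ coincide with those of the demotion-only algorithm started from some fixed initial vector.* ■

Part (b) covers every rule that only promotes winner-preferrers and demotes loser-preferrers. The amounts may depend on the constraint and on the whole history of errors. If such a rule is robust, promotion contributes nothing to $X(\mathbf A)$ that an innate ranking would not.

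4.3. **Two vectors.** An error does not say which winner-preferrer deserves the credit. A probe can test whether a given one is indispensable, by trying to account for the data without it. The failure of such an attempt is recognized by inconsistency detection, a technique that Tesar (2004) applies to competing structural analyses. The task here is to schedule the tests so that the result is robust.

4.3.1. *Defaults.* The learner's biases are given as a list $\mathbf D_1,\dots,\mathbf D_r$ of ERC sets with consistent union, called *defaults*. A typical default says that a certain faithfulness constraint is below all markedness constraints. Write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$. For $J\subseteq[r]$, let $\mathbf D(J)=\bigcup_{i\notin J}\mathbf D_i$ be what remains once the defaults in $J$ are waived. Given a consistent set $\mathbf A$, define:

(7)
a. $J$ is *sufficient* if $\mathbf A\cup\mathbf D(J)$ is consistent;
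b. $R$ is the set of *refuted* indices, those $i$ for which $\mathbf A\cup\mathbf D_i$ is inconsistent;
c. $J_{\mathbf A}=R\cup[j^*]$, where $j^*\geq0$ is least such that this set is sufficient.

Supersets of sufficient sets are sufficient, and $[r]$ is sufficient. Every sufficient set contains $R$.

4.3.2. *Trackers.* A *tracker for $J$* is a ranking vector maintained as follows. It starts at $\mathbf 0$ and undergoes demotion on the ERCs of $\mathbf D(J)$ until it satisfies them. When it fails on a datum, it undergoes one demotion step on that datum, and then demotion on $\mathbf D(J)$ until it satisfies that set again. It *crashes* as soon as a value reaches $-n$. By Lemma 1, a crash proves that $J$ is not sufficient.

4.3.3. *The learner.* Besides its two vectors, the learner stores a set $K\subseteq[r]$ and a number $j$. Initially $K=\emptyset$ and $j=0$.

(8)
a. The grammar is a tracker for $K\cup[j]$. The probe is a tracker for $[r]\setminus\{j\}$.
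b. If the probe crashes, add $j$ to $K$, set $j=0$, and restart both trackers.
c. If only the grammar crashes, replace $j$ by the least index outside $K\cup[j]$, and restart both trackers.

The set $K$ records the defaults known to be refuted, and its final value may depend on the order of the data. The set $K\cup[j]$ turns out not to. The proof is in Appendix D.

THEOREM 3. *On every consistent ERC set $\mathbf A$, the learner (8) makes at most $(r+1)(r+2)n^2$ errors, and every complete run ends with the grammar $\overline{\boldsymbol\theta}(\mathbf A\cup\mathbf D(J_{\mathbf A}))$. In particular, the learner is robust.* ■

4.3.4. *Application.* The *pattern* of a ranking is the set of pairs $(F,M)\in\mathcal F\times\mathcal M$ with $F\gg M$. Its size is the R-measure that Magri (2014a), following PT, uses to assess restrictiveness. The *support* of a ranking is the set of faithfulness constraints that occur in its pattern. Use the defaults (9), with those in (9a) listed first.

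(9)
a. For each pair $(F,M)$, the default $\{\langle M\mid F\rangle\}$.
b. For each $F$, the default $\{\langle M\mid F\rangle:M\in\mathcal M\}$.

COROLLARY 2. *With the defaults (9), the learner (8) makes $O(n^6)$ errors. If the rankings that satisfy $\mathbf A$ have a least support under inclusion, every refinement of the final grammar has that support. The same holds for patterns. In particular, every complete run on each of the sets (5) ends with the desired ranking.* ■

The licensing set $\{\langle\{F\}\rangle:F\in T\}$ has least support $T$. This learner therefore has all $2^k$ sets in its repertoire, which by Corollary 1a costs exponentially many errors at width 1. The guarantee concerns the final grammar only: intermediate grammars may be less restrictive.

4.4. **Many vectors.** When there is no least support, the learner (8) waives an initial segment of its list. It can then leave an inactive constraint above $M$. One might hope to repair this with a few more probes, but no polynomial number of them will do.

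The reason is that a learner with few errors and few probes examines little of its training set. Consider data which demand that a certain fraction of a random block of faithfulness constraints outrank $M$. Suppose a second, independent block comes with a slightly larger fraction. With high probability, the few vectors displayed after learning the second block satisfy the few ERCs that caused errors on the first. By robustness, a learner trained on both collections of errors must end as if it had seen only the second. It must therefore give up the constraints that belong only to the first block.

Appendix E uses this forced forgetting to drive the learner through the steps of a binary counter. Random blocks with graded thresholds are also used, for a different purpose, by Karp et al. (1988).

THEOREM 4. *Suppose a learner of width $d$ is robust on licensing sets, avoids the inactive, and makes at most $E$ errors in any run on a licensing set. Then*

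(10) $\max\{d,E\}\ \geq\ 2^{\lfloor k^{1/5}/9\rfloor}-1.$ ■

Neither quantity can be dropped from (10). Theorem 2 allows $d=1$: take all subsets as the repertoire, so that outcomes are minimal and contain no inactive constraint. In the other direction, Appendix F proves the following.

CLAIM 1. *Some learner of width $2^k$ is robust on licensing sets, avoids the inactive, and makes $O(k^7)$ errors on them.* ■

## 5. Conclusions

Robustness of the final ranking characterizes TS's hierarchy among impartial one-vector learners. The sensitivity to sampling that Magri (2014a) finds in EDRAs with promotion therefore cannot be removed by tuning the promotion amounts, short of reproducing the outcomes of demotion. For such algorithms, guarantees have to be restricted to particular data or particular properties, as his are.

A learner that checks the data against a second vector can be robust and efficient, and can find the least support whenever the data determine one. When the data do not, even keeping the inactive constraints low is incompatible with robustness at polynomial cost. I leave open the best exponent in Theorem 4, and which phonologically motivated typologies are rich enough to realize the ERC sets used in the negative results.

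## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Call $\mathbf v$ *admissible* if it satisfies $\mathbf A$ and $\boldsymbol\theta^{\rm init}-\mathbf v$ has non-negative integer components. Admissible vectors exist: take a ranking that satisfies $\mathbf A$ and, going down the ranking, lower each constraint below its predecessor. If $\boldsymbol\theta^{\rm init}=\mathbf 0$, the values $0,-1,\dots,-(n-1)$ will do.

Let $\mathbf v$ be admissible and suppose the current vector obeys $\boldsymbol\theta\geq\mathbf v$. If $C$ is demoted by $\langle W\mid L\rangle\in\mathbf A$, then (11) holds.

(11) $\displaystyle\theta_C\geq\max_{C'\in W}\theta_{C'}\geq\max_{C'\in W}v_{C'}>v_C$

As $\theta_C-v_C$ is an integer, $\theta_C-1\geq v_C$. The current vector thus stays above every admissible vector. Each error lowers some value, so there are finitely many errors. The final vector is admissible, hence the largest admissible one. □

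*Proof of Lemma 2.* Since $h(\mathbf A)$ satisfies $\mathbf B$, a complete run on $\mathbf A$ is a complete run on $\mathbf A\cup\mathbf B$. Hence $h(\mathbf A)=h(\mathbf A\cup\mathbf B)$. By symmetry, $h(\mathbf B)=h(\mathbf A\cup\mathbf B)$. □

## Appendix B. Proof of Theorem 1

LEMMA 3. *Consider a robust impartial learner on either domain of Theorem 1. Let $\boldsymbol\theta$ have the hierarchy $h(\mathbf A)$, and let $\theta_C>\theta_{C'}$. In the phonotactic case, assume that $C$ and $C'$ have the same type. Then the vector $\boldsymbol\theta'$ obtained by raising $C'$ to the value $\theta_C$ does not satisfy $\mathbf A$.* ■

*Proof.* Suppose that it does. Turn each $\mathbf a\in\mathbf A$ into an ERC $\mathbf a^*$ by (12), and let $\mathbf A^*$ be the resulting set. This is Prince's (2002) fusion, applied to two constraints instead of two ERCs.

(12) If $C$ or $C'$ prefers the loser, make both prefer the loser. Otherwise, if one of them prefers the winner, make both prefer the winner.

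This operation has the two properties (13).

(13)
a. A vector that ties $C$ and $C'$ satisfies $\mathbf a$ if and only if it satisfies $\mathbf a^*$.
b. Whether a vector satisfies $\mathbf a^*$ depends on its values at $C$ and $C'$ only through their maximum.

Property (13b) holds because $C$ and $C'$ are twins in $\mathbf A^*$. As for (13a), the two maxima in (2) are unchanged, except possibly when one constraint prefers the winner and the other the loser. In that case the former ties with a loser-preferrer. It cannot be responsible for (2), so its removal from $W$ is harmless.

By (13a), $\boldsymbol\theta'$ satisfies $\mathbf A^*$. By (13b), so does $\boldsymbol\theta$. Thus $\mathbf A^*$ is consistent. In the phonotactic case it is also phonotactic, because $C$ and $C'$ have the same type.

By impartiality, $h(\mathbf A^*)$ ties $C$ and $C'$, so it satisfies $\mathbf A$ by (13a). Lemma 2 gives $h(\mathbf A)=h(\mathbf A^*)$. This contradicts $\theta_C>\theta_{C'}$. □

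*Proof of Theorem 1a.* The demotion-only algorithm started at $\mathbf 0$ is robust by Lemma 1, and it is impartial. So is any learner with the same final hierarchies.

Conversely, consider a robust impartial learner. Represent $h(\mathbf A)$ by the vector $\boldsymbol\theta$ whose set of values is $\{0,-1,\dots,-s\}$ for some $s$. Let $\overline{\boldsymbol\theta}=\overline{\boldsymbol\theta}(\mathbf A)$. By Lemma 1, $\boldsymbol\theta\leq\overline{\boldsymbol\theta}$.

Suppose the two vectors differ. Among the constraints where they differ, choose $C'$ so that $x=\overline\theta_{C'}$ is largest. Since $x$ is an integer with $\theta_{C'}<x\leq0$, some constraint $C$ has $\theta_C=x$.

Now raise $C'$ to $x$. In each ERC of $\mathbf A$, a loser-preferrer other than $C'$ is still below some winner-preferrer. If $C'$ is itself a loser-preferrer, the ERC has a winner-preferrer $C''$ with $\overline\theta_{C''}>x$. By the choice of $C'$, we have $\theta_{C''}=\overline\theta_{C''}>x$. The new vector thus satisfies $\mathbf A$, contrary to Lemma 3. □

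*Proof of Theorem 1b.* Raising a faithfulness constraint cannot falsify a phonotactic ERC. By Lemma 3, all faithfulness constraints are therefore tied in $h(\mathbf A)$.

Let $i$ be the number of strata strictly above them. Put $t=i$ if some markedness constraint ties with them, and $t=i-\frac12$ otherwise. Then $h(\mathbf A)$ is represented by a vector $\boldsymbol\theta$ that is $0$ on $\mathcal F$ and whose set of values on $\mathcal M$ is $\{t,t-1,\dots,t-s\}$ for some $s$.

Let $\boldsymbol\theta^{\rm init}$ be $0$ on $\mathcal F$ and $t$ on $\mathcal M$, and let $\overline{\boldsymbol\theta}=\overline{\boldsymbol\theta}(\mathbf A,\boldsymbol\theta^{\rm init})$. Then $\boldsymbol\theta\leq\overline{\boldsymbol\theta}\leq\boldsymbol\theta^{\rm init}$, so $\boldsymbol\theta$ and $\overline{\boldsymbol\theta}$ agree on $\mathcal F$. If they differ elsewhere, choose $C'\in\mathcal M$ and $x$ as in part (a). As $t-x$ is a non-negative integer and $x>\theta_{C'}$, some $C\in\mathcal M$ has $\theta_C=x$. Raising $C'$ to $x$ contradicts Lemma 3 as before. □

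## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* I first establish (14).

(14) If $T\in\mathcal O$ satisfies $\mathbf A$ and $T\subseteq X(\mathbf A)$, then $T=X(\mathbf A)$.

Write $T=X(\mathbf B)$. The set $X(\mathbf A)$ satisfies $\mathbf B$ because it contains $T$. The set $X(\mathbf B)$ satisfies $\mathbf A$ by hypothesis. Lemma 2 yields (14).

Let $\mathbf A_0=\emptyset$ and $X_i=X(\mathbf A_i)$. As long as $X_i\neq\mathcal F$, put $\mathbf A_{i+1}=\mathbf A_i\cup\{\langle\mathcal F\setminus X_i\rangle\}$. A set satisfies the new ERC exactly when it is not contained in $X_i$. The sets $X_i$ are thus distinct, and the process ends with some $X_s=\mathcal F$.

Given $T\in\mathcal O$, take the least $i$ with $T\subseteq X_i$. Then $T$ satisfies $\mathbf A_i$, so $T=X_i$ by (14). Now extend a complete run on $\mathbf A_0$ to a complete run on $\mathbf A_1$, then on $\mathbf A_2$, and so on. The result is a run on $\mathbf A_s$ that displays every member of $\mathcal O$.

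The converse is identification by enumeration (Gold 1967). List $\mathcal O$ in order of non-decreasing size, and move to the next set after each error. The last set $\mathcal F$ causes no errors. Every complete run ends at the first set that satisfies $\mathbf A$, so the learner is robust. For $T\in\mathcal O$, the outcome on $\{\langle\{F\}\rangle:F\in T\}$ is $T$. □

*Proof of Corollary 1.* A learner that avoids the inactive has outcome $T$ on $\{\langle\{F\}\rangle:F\in T\}$, for every $T\subseteq\mathcal F$. Part (a) thus follows from Theorem 2.

Under the hypothesis of (b), the displayed set never loses a member. By Theorem 2, the repertoire is then a chain $O_0\subset\dots\subset O_s=\mathcal F$. By (14), $X(\mathbf A)$ is the first $O_i$ that satisfies $\mathbf A$. Start $M$ at $0$, and start each $F$ at $\frac12-i$, where $i$ is least with $F\in O_i$. The demotion-only algorithm displays $O_i$ after $i$ errors, so it stops at the same set. □

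## Appendix D. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* A tracker for $J$ is the demotion-only algorithm trained on $\mathbf A\cup\mathbf D(J)$. It cannot crash while being started, since $\mathbf D(J)$ is consistent. Lemma 1 gives (15).

(15)
a. If a tracker for $J$ crashes, $J$ is not sufficient.
b. If it displays a vector that satisfies $\mathbf A$, then $J$ is sufficient and the vector is $\overline{\boldsymbol\theta}(\mathbf A\cup\mathbf D(J))$.

Since $[r]$ is sufficient, the probe cannot crash when $j=0$, and the index required by (8c) exists. The learner maintains the invariants (16).

(16)
a. $K\subseteq R$.
b. If $j>0$, then $j\notin K$ and $K\cup[j-1]$ is not sufficient.

Step (8b) preserves them because a crash of the probe shows that $\mathbf A\cup\mathbf D_j$ is inconsistent. Step (8c) preserves them because the new index $j'$ satisfies $K\cup[j'-1]=K\cup[j]$, and the tracker for this set has just crashed.

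Call a *phase* a period during which $K$ and $j$ stay fixed. The set $K$ only grows. While $|K|=s$, the number $j$ increases through at most $r-s+1$ values. There are thus at most $(r+1)(r+2)/2$ phases. Each failure of a tracker lowers one of its values, so it survives at most $n(n-1)$ failures. A phase therefore contains at most $2n(n-1)+1\leq2n^2$ errors. This proves the error bound.

Consider the end of a complete run. By (15b), $K\cup[j]$ is sufficient and thus contains $R$. With (16a), this gives $K\cup[j]=R\cup[j]$. If $j=0$, then $j^*=0$ as well.

If $j>0$, then (15b) applied to the probe shows that $j\notin R$. Hence $R\cup[j-1]=K\cup[j-1]$, which is not sufficient by (16b). Again $j=j^*$. In both cases $K\cup[j]=J_{\mathbf A}$, and (15b) identifies the grammar. □

*Proof of Corollary 2.* The union of the defaults (9) is satisfied by ranking $\mathcal M$ above $\mathcal F$. The error bound follows from $r=km+k$.

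Suppose there is a least support $Z$. The default (9b) of $F$ is refuted exactly when $F\in Z$. A ranking with support $Z$ that satisfies $\mathbf A$ also satisfies all the unrefuted defaults (9b). Hence $R\cup[km]$ is sufficient and $j^*\leq km$. The final grammar thus satisfies the default (9b) of every $F\notin Z$. Its refinements satisfy $\mathbf A$ and have supports contained in $Z$, hence equal to $Z$.

Suppose there is a least pattern $P$. Each default only forbids certain pairs from occurring in the pattern. A ranking with pattern $P$ therefore satisfies every unrefuted default, so $J_{\mathbf A}=R$. The final grammar then ranks $M$ above $F$ for every $(F,M)\notin P$. Its refinements thus have pattern $P$.

Finally, (5a) and (5b) both force $F_1\gg M_1$, and (5c) forces $F_1,F_2\gg M$. The least supports are $\{F_1\}$, $\{F_1\}$ and $\{F_1,F_2\}$. The only rankings that satisfy the data and have these supports are those in (5). □

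## Appendix E. Proof of Theorem 4

Let $\ell=\lfloor k^{1/5}/9\rfloor$ and $N=2^\ell$. Suppose for contradiction that $d,E\leq N-2$. In particular, $\ell\geq1$.

E.1. **Random blocks.** Fix the parameters (17), where $i=1,\dots,\ell$.

(17) $\rho=\dfrac1{8\ell},\qquad b=\rho k,\qquad \tau_i=\left(\tfrac12+2\rho i\right)b,\qquad\eta=\rho^2b$

Then $b/2<\tau_i\leq3b/4$, and (18) holds.

(18) $\rho\tau_{i'}-\eta\ \geq\ \rho\tau_i+\eta\quad$ whenever $i'>i$.

Choose independent *blocks* $B_1,\dots,B_{N-1}\subseteq\mathcal F$, each containing each constraint independently with probability $\rho$. Number binary digits $1,\dots,\ell$, starting from the least significant. The *level* $i(v)$ of an index $v$ is the position of its lowest non-zero digit. Block $B_v$ gives the licensing set (19).

(19) $\mathbf U_v=\{\langle S\rangle:\ \emptyset\neq S\subseteq B_v,\ |B_v\setminus S|<\tau_{i(v)}\}$

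If $|B_v|\geq\tau_{i(v)}$, every set $Y$ that satisfies $\mathbf U_v$ obeys (20). Otherwise $\langle B_v\setminus Y\rangle$ would belong to $\mathbf U_v$.

(20) $|Y\cap B_v|\geq\tau_{i(v)}$

E.2. **The counter.** For $0\leq t<N$, let $I(t)$ consist of the non-zero numbers obtained from $t$ by setting its lowest $q$ digits to zero, for some $q\geq0$. Then $|I(t)|\leq\ell$, all members of $I(t)$ are at most $t$, and $t\in I(t)$ if $t>0$.

For $t<s$, consider the highest position where their digits differ. There $s$ has a 1 and $t$ has a 0. Let $w(t,s)$ be $s$ with all lower digits set to zero. Then (21) holds.

(21)
a. $w(t,s)\in I(s)\setminus I(t)$.
b. Every $v\in I(t)\setminus I(s)$ has a lower level than $w(t,s)$.

Indeed, $w(t,s)>t$. No member of $I(t)$ has the same level as $w(t,s)$, and those of higher level belong to $I(s)$.

For each licensing set, fix once and for all a complete run that consists only of errors. Apply this choice to $\mathbf V_t=\bigcup_{v\in I(t)}\mathbf U_v$, and call the result *run $t$*. Let $\mathbf G_t$ be the set of ERCs in run $t$, so that $|\mathbf G_t|\leq E$. Let $X_t$ be the set (6) of its final grammar. Run $t$ and the $d$ sets displayed at its end depend only on the blocks indexed by $I(t)$.

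E.3. **A good choice of blocks.** I use the Chernoff bounds in the following form (see Mitzenmacher and Upfal 2005, chapter 4). Let $T$ be a fixed set, $B$ a random block, and $0<\delta\leq\mu$.

(22)
a. If $\rho|T|\geq\mu$, then $\Pr(|T\cap B|\leq\mu-\delta)\leq e^{-\delta^2/(3\mu)}$.
b. If $\rho|T|\leq\mu$, then $\Pr(|T\cap B|\geq\mu+\delta)\leq e^{-\delta^2/(3\mu)}$.

Consider the *bad events* (23). In (23c) and (23d), $t<s$, $v\in I(t)\setminus I(s)$ and $w=w(t,s)$. Furthermore, $Y$ ranges over the $d$ sets displayed at the end of run $s$, and $\langle S\rangle$ over the at most $E$ ERCs of run $t$.

(23)
a. $|B_v|\leq3b/4$, or $|B_v|\geq2b$.
b. $|X_t|\leq k/4$ and $|X_t\cap B_{t+1}|\geq b/2$.
c. $|Y\cap B_w|\geq\tau_{i(w)}$ and $|Y\cap B_w\cap B_v|\leq\rho\tau_{i(w)}-\eta$.
d. $|B_v\setminus S|<\tau_{i(v)}$ and $|(B_v\setminus S)\cap B_w|\geq\rho\tau_{i(v)}+\eta$.

Each has probability at most $\varepsilon=e^{-\rho^3b/3}$, as follows. The two events in (23a) have probabilities at most $e^{-b/48}$ and $e^{-b/3}$. In (23b), $X_t$ is independent of $B_{t+1}$, and $\mu=\delta=b/4$ gives $e^{-b/12}$. These three bounds are below $\varepsilon$ because $\rho\leq1/8$.

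In (23c), $Y\cap B_w$ depends only on the blocks in $I(s)$, so it is independent of $B_v$. In (23d), $B_v\setminus S$ depends only on the blocks in $I(t)$, so it is independent of $B_w$. Condition on those blocks and apply (22) with $\delta=\eta$ and with $\mu=\rho\tau_{i(w)}$ or $\mu=\rho\tau_{i(v)}$, respectively. As $\eta\leq\mu\leq\rho b$, the bound is at most $\varepsilon$.

There are at most $3N+\frac12N^2\ell(d+E)\leq3N+\ell N^3\leq N^4$ bad events. Moreover, $\rho^3b=\rho^4k\geq9^5\ell/8^4>12\ell$, so $\varepsilon<e^{-4\ell}<N^{-4}$. I can therefore fix blocks for which no bad event occurs.

E.4. **A long run.** Let $\mathbf A_s=\mathbf G_0\cup\dots\cup\mathbf G_s$. The key step is (24).

(24) Run $s$ is a complete run on $\mathbf A_s$.

Its ERCs belong to $\mathbf A_s$. Let $Y$ be displayed at its end, so that $Y$ satisfies $\mathbf V_s$. Let $\langle S\rangle\in\mathbf G_t$ with $t\leq s$, and choose $v\in I(t)$ with $\langle S\rangle\in\mathbf U_v$. If $v\in I(s)$, then $Y$ satisfies $\langle S\rangle$. Otherwise $t<s$, and with $w=w(t,s)$ we obtain (25).

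(25) $|Y\cap B_w\cap B_v|\ \overset{(a)}{>}\ \rho\tau_{i(w)}-\eta\ \overset{(b)}{\geq}\ \rho\tau_{i(v)}+\eta\ \overset{(c)}{>}\ |(B_v\setminus S)\cap B_w|$

Step (a) uses (20) for $B_w$ and the absence of (23a) and (23c). Step (b) uses (18) and (21b). Step (c) uses (19) and the absence of (23d). By (25), some member of $Y\cap B_w\cap B_v$ lies in $S$. Thus $Y$ satisfies $\langle S\rangle$, which proves (24).

By (24) and robustness, $X(\mathbf A_s)=X_s$ for every $s$. Since the learner avoids the inactive, $X_t$ is contained in the union of the blocks indexed by $I(t)$. Hence $|X_t|\leq2b\ell=k/4$. The absence of (23b) gives $|X_t\cap B_{t+1}|<b/2$, whereas $|X_{t+1}\cap B_{t+1}|>b/2$ by (20). Therefore $X(\mathbf A_t)\neq X(\mathbf A_{t+1})$.

Extend a complete run on $\mathbf A_0$ successively to complete runs on $\mathbf A_1,\dots,\mathbf A_{N-1}$. Each extension changes the grammar and so contains an error. This gives a run with at least $N-1$ errors, contradicting $E\leq N-2$. □

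## Appendix F. Proof of Claim 1

The proof defines the outcome through a convex program. It then learns the relevant facts about that program by a variant of the halving algorithm (Littlestone 1988).

F.1. **The outcome.** For $\mathbf x\in\mathbb R^{\mathcal F}$, write $x(S)=\sum_{F\in S}x_F$. For $G\subseteq\mathcal F$ with $|G|\leq1$, define (26), with $\min\emptyset=\infty$.

(26) $\nu_G(\mathbf A)=\min\{\|\mathbf x\|^2:\ \mathbf x\text{ vanishes on }G,\ x(S)\geq1\text{ for all }\langle S\rangle\in\mathbf A\}$

Let $\Lambda$ be the set of multiples of $1/k^2$ in $[0,k]$. As $\nu_\emptyset(\mathbf A)\leq k$, there is a least $\lambda(\mathbf A)\in\Lambda$ with $\lambda(\mathbf A)\geq\nu_\emptyset(\mathbf A)$. Put $g(\mathbf A)=\{F:\nu_{\{F\}}(\mathbf A)>\lambda(\mathbf A)\}$. An inactive $F$ has $\nu_{\{F\}}=\nu_\emptyset$, so it is not in $g(\mathbf A)$.

Moreover, $g(\mathbf A)$ satisfies $\mathbf A$. To see this, let $\mathbf x$ attain $\nu_\emptyset(\mathbf A)$ and let $\langle S\rangle\in\mathbf A$. Some $F\in S$ has $x_F\geq1/k$. Since $\mathbf x$ is the point of least norm in a convex set, every feasible $\mathbf y$ with $y_F=0$ obeys (27).

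(27) $\|\mathbf y\|^2\geq\|\mathbf x\|^2+\|\mathbf y-\mathbf x\|^2\geq\nu_\emptyset(\mathbf A)+1/k^2>\lambda(\mathbf A)$

Hence $F\in g(\mathbf A)$.

F.2. **The learner.** The set $g(\mathbf A)$ is determined by the answers to the $O(k^4)$ questions whether $\nu_G(\mathbf A)\leq\lambda$, for $\lambda\in\Lambda$. Call *candidates* for $G$ the minimizers in (26), as $\mathbf A$ varies. They are non-negative, since setting a negative coordinate to zero preserves feasibility. Each is the least-norm vector that vanishes on $G$ and solves some $k$ or fewer equations $x(S)=1$. There are thus at most $2^{k^2}$ candidates for $G$.

The learner stores the set $\mathbf B$ of its errors and displays $g(\mathbf B)$ as its grammar. For each question $(G,\lambda)$, let $Q$ be the set of candidates for $G$ that are feasible for $\mathbf B$ and have $\|\mathbf x\|^2\leq\lambda$. This set is non-empty exactly when the answer for $\mathbf B$ is yes.

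In that case the learner chooses a *centerpoint* $\mathbf z$ of $Q$. This is a point of the convex hull of $Q$ such that every closed half-space containing it contains at least $|Q|/(k+1)$ members of $Q$. Such a point always exists (Matoušek 2002, section 1.4). The probes are the sets $\mathcal F\setminus S$, where $S\neq\emptyset$ and $z(S)<1$ for some chosen $\mathbf z$. Copies of $\mathcal F$ bring the width up to $2^k$.

Let $\mathbf B'$ be the set of licensing ERCs that all probes satisfy. As the centerpoints are non-negative, these are exactly the ERCs $\langle S\rangle$ with $z(S)\geq1$ for every chosen $\mathbf z$. Thus $\mathbf B\subseteq\mathbf B'$. Every set between $\mathbf B$ and $\mathbf B'$ gives the same answers: the centerpoints witness the positive ones, and the negative ones persist under added ERCs. A complete run on $\mathbf A$ has $\mathbf B\subseteq\mathbf A\subseteq\mathbf B'$, and hence ends with $g(\mathbf A)$.

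Finally, $g(\mathbf B)=g(\mathbf B')$ satisfies $\mathbf B'$. Every error $\langle S\rangle$ therefore has $z(S)<1$ for some chosen $\mathbf z$. It removes from the corresponding $Q$ all points in the half-space $\{\mathbf y:y(S)\leq z(S)\}$, which are at least a fraction $1/(k+1)$ of $Q$. This can happen $O(k^3)$ times per question, for a total of $O(k^7)$ errors. □
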